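# OPTIMAL TRADEOFFS BETWEEN ERROR AND ABSTENTION IN NONPARAMETRIC SELECTIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

How much error can a classifier remove by abstaining? We determine the minimax tradeoff for piecewise smooth distributions on any regular metric measure space. For Lipschitz pieces in dimension $d\ge3$, the best error $\varepsilon$ at abstention rate $a$ satisfies $\varepsilon^{d+2}a^{d-2}=n^{-2}$, up to logarithmic factors. The $(k,k')$-nearest neighbor rule misses this frontier by a polynomial factor. We attain it with an adaptive rule that abstains where very close training points agree with each other too often.

## 1. Introduction.

A classifier that may answer "I don't know" gives up coverage to gain reliability. The basic quantitative question is the exchange rate. With $n$ training points, and permission to abstain needlessly on a fraction $a$ of the queries, how small can the error be?

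We use the framework of Kumar and Dasgupta [17]. Data are drawn i.i.d. from a distribution on $\mathcal X\times\mathcal Y$, where $(\mathcal X,\rho)$ is a metric space and $\mathcal Y$ is countable. Write $\mu$ for the marginal on $\mathcal X$, $\eta(x)=(\eta_y(x))_{y\in\mathcal Y}$ for the conditional label probabilities, and $\ell(x)$ for a most likely label. Given a threshold $\tau\in(1/2,1)$, a classifier $g:\mathcal X\to\mathcal Y\cup\{?\}$ has three risks:

$$\textbf{(error)}\qquad \mathcal R_e(g)=\Pr_X[g(X)\notin\{?,\ell(X)\}],$$
$$\textbf{(type 1 abstention)}\qquad \mathcal R^1_a(g)=\Pr_X[\eta_{\ell(X)}(X)\ge\tau,\ g(X)=\,?],$$
$$\textbf{(type 2 abstention)}\qquad \mathcal R^2_a(g)=\Pr_X[\eta_{\ell(X)}(X)<\tau,\ g(X)\ne\,?].$$

The paper [17] analyzes Hellman's $(k,k')$-rule [10], which answers when $k'$ of the $k$ nearest labels agree, and an adaptive variant. When $\eta$ is smooth everywhere, the $(k,k')$-rule has zero error with high probability once $n$ is large, so there is nothing to trade. A tradeoff appears when $\eta$ can change abruptly, as it does at a sharp class boundary. The bounds of [17] do not say what the best tradeoff is in that case, or whether voting attains it.

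We answer both questions. Let the space have dimension $d$. Suppose $\eta$ is Hölder with exponent $s$ away from a set whose $r$-neighborhood has mass $O(r^\kappa)$. Put $\alpha=s/d$ and $\theta=\kappa/d$. A local vote makes both $\mathcal R_e$ and $\mathcal R_a^1$ about $n^{-\theta}$. Our results describe what further abstention buys.

I. *The frontier.* For $\theta<1/2$, the least achievable error under $\mathcal R_a^1\le a$ is
$$\big(n^{2\theta}a^{1-2\theta}\big)^{-1/(1+2\theta)}.$$
If $\alpha<\theta/2$, this curve stops at the floor $n^{-\theta/(1+2\alpha-\alpha/\theta)}$. For $\theta\ge1/2$, further abstention gives no polynomial gain (Theorem 3.1). With Lipschitz pieces and an ordinary boundary, a small constant abstention rate improves the error from $n^{-1/d}$ to $n^{-2/(d+2)}$. It roughly halves the dimension, and no rule does more.

II. *Lower bounds for all rules.* The lower bounds hold on every regular space (Theorems 4.1 and 4.2). The floor is proved by matching moments recursively over many scales.

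III. *Voting is suboptimal.* On the cube with the max norm, a rule that sees only the labels and the distances to the query has error of order at least $n^{-1/d}$, even at a constant abstention rate (Theorem 4.3). This covers both rules of [17].

IV. *An optimal adaptive rule.* A local vote, combined with a test on very close pairs of training points, attains the whole frontier without knowing $\alpha$ or $\theta$ (Theorem 5.1). When $\alpha\ge\theta/(1+2\theta)$, it need not know $\mu$ either (Theorem 5.2).

The idea behind IV is as follows. A 90% majority may mean that every nearby label is noisy. It may also mean that 10% of the neighborhood consists of tiny islands of another class. A vote cannot tell these cases apart, but two points on the same island have the same label. Such pairs occur long before there are enough data to locate the islands.

### 1.1. *Background and Related Work.*

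**1.1.0.1. Selective classification.** Chow [6] found the optimal tradeoff when the distribution is known. Nonparametric rates are available for a fixed abstention cost [11], for a fixed abstention rate [23], and for selecting a superlevel set with control of false selections [21]. These rates rest on smoothness of $\eta$, and the rules threshold local estimates of it. For noiseless concept classes, El-Yaniv and Wiener [8] study classification with zero error, and Jiang [13] determines the minimax risk for every ratio of the two costs. Polynomial tradeoffs are also known in online models [9, 24]. In our problem the difficulty is to separate label noise from fine structure, and these results do not apply to it.

**1.1.0.2. Nearest neighbors and close pairs.** Our definition of the boundary follows the effective boundary of [5]. The class extends the box-counting and piecewise smooth classes of [22, 4]. The adaptive vote of [17] comes from [2].

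Near replicates are a classical tool for testing lack of fit [7]. Collisions allow inference before estimation is possible [16, 18], and pairs of labels for the same input separate noise from ignorance [14]. Barber [3] shows how label noise can hide fine structure from a learner. Our lower bounds build on the $\chi^2$ method [12], its use for random structured sets [1], fractal percolation [20], and moment matching [19]. To our knowledge, the frontier, the separation from voting rules and the recursion in Appendix B are new.

## 2. Preliminaries.

We assume that $\mathcal X$ has diameter at most 1 and that $\mu$ is *$d$-regular*:
$$C_0^{-1}r^d\le\mu(B(x,r))\le C_0r^d\qquad(x\in\mathcal X,\ 0<r\le1).$$
Here $B$ is a closed ball, and $B^\circ$ will denote an open one. Examples include densities bounded above and below on a cube or a compact manifold, and many fractal measures. There are at least two labels, and $\|\cdot\|$ is the $\ell_2$ norm on label vectors.

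### 2.1. *Piecewise smooth distributions.*

Fix $0<s\le1$, $0<\kappa<d$ and $L,M>0$. Call $\eta$ *smooth on* a set if $\|\eta(x)-\eta(x')\|\le L\rho(x,x')^s$ for all $x,x'$ in that set. Define
$$\partial_r=\{x:\eta\text{ is not smooth on }B^\circ(x,r)\}.$$

**DEFINITION 2.1.** The class $\mathcal P$ consists of the $\eta$ for which there is a width $w\ge0$ such that
$$\mu(\partial_r)\le Mr^\kappa\ \text{ for all }r>w,\qquad w\,\|\eta(x)-\eta(x')\|\le\rho(x,x')\ \text{ for all }x,x'.\tag{1}$$

The case $w=0$ allows jumps along a set of box dimension $d-\kappa$. The case $w>0$ allows those jumps to be blurred into steep slopes. No margin condition is imposed. The *error–abstention frontier* is
$$\mathcal E_n(a)=\inf\Big\{\sup_{\eta\in\mathcal P}\mathbb E\,\mathcal R_e(g_n)\ :\ \sup_{\eta\in\mathcal P}\mathbb E\,\mathcal R^1_a(g_n)\le a\Big\},$$
where the infimum is over all learning rules, possibly randomized.

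Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,C_0,s,\kappa,L,M,\tau$. They do not depend on $n$, $a$ or the number of labels. The notation $\tilde O,\tilde\Theta$ also hides powers of $\log n$. We always take $n$ sufficiently large.

### 2.2. *Cells.*

Put $r_j=4^{-j}$ and $p_j=r_j^d$. A regular space is doubling. By [15, Theorem 2.1], it therefore has nested finite Borel partitions $\mathcal D_0=\{\mathcal X\},\mathcal D_1,\mathcal D_2,\dots$ in which each $A\in\mathcal D_j$ has a center $x_A$ with
$$B^\circ(x_A,r_j/6)\subset A\subset B(x_A,4r_j/3).$$
The partitions are built from nets and use only the metric. On the cube with the max norm we use the 4-adic subcubes.

A cell of *level* $j$ has mass $\asymp p_j$ and diameter less than $3r_j$. We write $\eta(A)$ for the average of $\eta$ over $A$, and $\eta^{(j)}(x)$ for its average over the level-$j$ cell containing $x$.

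## 3. The error–abstention frontier.

Recall that $\alpha=s/d$ and $\theta=\kappa/d$. For $\theta<1/2$, define
$$T_n(a)=\big(n^{2\theta}a^{1-2\theta}\big)^{-\frac1{1+2\theta}},\qquad F_n=n^{-\theta/\Delta},\qquad \Delta=\max\Big\{1+2\alpha-\frac\alpha\theta,\ \frac12+\theta\Big\}.$$
Note that $T_n(n^{-\theta})=n^{-\theta}$, and that $F_n=T_n(1)$ when $\alpha\ge\theta/2$.

**THEOREM 3.1 (Frontier).** *There are $a_0,M_0>0$, depending only on $d,C_0,\kappa$, such that the following holds whenever $M\ge M_0$ and $n^{-\theta}\log^3n\le a\le a_0$.*

1. *If $\theta\ge1/2$, then $\mathcal E_n(a)=\tilde\Theta(n^{-\theta})$.*
2. *If $\theta<1/2$ and $\alpha\ge\theta/2$, then $\mathcal E_n(a)=\tilde\Theta(T_n(a))$.*
3. *If $\theta<1/2$ and $\alpha<\theta/2$, then $\mathcal E_n(a)=n^{o(1)}\max\{T_n(a),F_n\}$.*

This follows from Theorems 4.1, 4.2 and 5.1. Adding Theorems 4.3 and 5.2 gives the most familiar case.

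**COROLLARY 1.** *Let $\mu$ be uniform on $[0,1]^d$ with the max norm, $d\ge3$, and $s=\kappa=1$. For $M$ large enough and $a$ as above,*
$$\mathcal E_n(a)=\tilde\Theta\Big(\big(n^2a^{d-2}\big)^{-1/(d+2)}\Big).$$
*The lower bound holds already for piecewise constant $\eta$. The upper bound is attained by a rule that does not use $\mu$. In contrast, for $a\le(1-\tau)/4$, every $(k,k')$-rule that meets the abstention constraint has worst-case error $\gtrsim n^{-1/d}$.*

The same statements hold if $\mathcal R_e$ is replaced by the excess risk on answered queries, $\mathbb E_X[(\eta_{\ell(X)}(X)-\eta_{g(X)}(X))\mathbf 1\{g(X)\ne\,?\}]$. This quantity is at most $\mathcal R_e$, and every error counted in our lower bounds contributes at least $2\tau-1$ to it.

## 4. Lower bounds on risk functionals.

In Theorems 4.1 and 4.2 we assume $M\ge M_0$ and $n^{-\theta}\le a\le a_0$.

### 4.1. *The power law.*

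**THEOREM 4.1.** *If $\theta<1/2$, then $\mathcal E_n(a)\gtrsim T_n(a)$. If $\theta\ge1/2$, then $\mathcal E_n(a)\gtrsim(n\log n)^{-\theta}$. On the cube with the max norm and $\kappa\le1$, these bounds hold for piecewise constant $\eta$ with $w=0$.*

*Proof Outline:* We start from constant label noise. On a random fractal family of tiny cells, we replace the noise by one random label per cell. This changes nothing observable unless two training points fall in the same cell. The fractal can be located only to a resolution at which covering it would exceed the abstention budget.

### 4.2. *The floor.*

**THEOREM 4.2.** *If $\theta<1/2$ and $\alpha<\theta/2$, then $\mathcal E_n(a)\ge n^{-o(1)}F_n$.*

*Proof Outline:* When $\alpha$ is small, a Hölder function can itself make close labels agree. Once the islands are sparse enough, it can imitate their effect on pairs. It must also imitate their effect on triples, on clusters of pairs, and so on, and each of these becomes possible at a different scale. We track all such statistics from fine to coarse scales and cancel each one before it becomes detectable.

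### 4.3. *Voting rules.*

Call a rule *radial* if $g_n(x)$ is a possibly randomized function of $x$ and the pairs $(\rho(x,X_i),Y_i)_{i\le n}$. The $(k,k')$-rule, the adaptive rules of [2, 17], weighted nearest neighbor rules and radial kernel rules are all of this form.

**THEOREM 4.3.** *Let $\mu$ be uniform on $[0,1]^d$ with the max norm, $\kappa=1$ and $M\ge6$. Every radial rule with $\sup_{\mathcal P}\mathbb E\,\mathcal R_a^1\le(1-\tau)/4$ has $\sup_{\mathcal P}\mathbb E\,\mathcal R_e\gtrsim n^{-1/d}$.*

## 5. An adaptive near neighbor rule with a reject option.

Let $m$ be the largest level with $|\mathcal D_m|\le n/\log^2n$, and $\bar m$ the smallest with $|\mathcal D_{\bar m}|\ge n^2$. The rule votes at level $m$ and looks for hidden structure between levels $m$ and $\bar m$.

### 5.1. *Probes.*

A *probe* consists of levels $v<v'$ and a statistic $W_G$ for each $G\in\mathcal D_v$. Number the training points in $G$ as $(X_1,Y_1),(X_2,Y_2),\dots$, and let $A_i$ be the level-$v'$ cell of $X_i$. We set $W_G=0$ if $G$ has too few points for the formulas below.

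The *pair probes* have $m\le v<\bar m$, $v'=v+1$ and
$$W_G=\mathbf 1\{Y_1=Y_2\}\Big(\frac{\mu(G)}{\mu(A_1)}\mathbf 1\{A_1=A_2\}-1\Big).$$
The *quadruple probes* have $v=m$, $m<v'\le\bar m$ and
$$W_G=\mathbf 1\{A_1=A_2\}\,\langle\mathbf e_{Y_1}-\mathbf e_{Y_3},\ \mathbf e_{Y_2}-\mathbf e_{Y_4}\rangle,$$
where $\mathbf e_y$ is the unit vector of label $y$. Both measure whether very close points agree more often than less close ones. Quadruple probes do not use $\mu$.

> **Given:** training set of size $n$, threshold $\tau$, abstention budget $a$, a family of probes.
>
> 1. Draw $n'\sim\text{Poisson}(n/2)$ and keep the first $\min\{n,n'\}$ points.
> 2. For each probe $(v,v')$ and each level $u\le v$, give each $Q\in\mathcal D_u$ the score $S_Q=\sum_{G\in\mathcal D_v,\,G\subset Q}W_G$. Mark the $\lfloor a|\mathcal D_u|/\log^3n\rfloor$ cells with the highest scores.
>
> **To predict at $x$:**
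>
> 3. **If** $x$ lies in a marked cell, return ?.
> 4. **Else if** some label holds a fraction at least $(\tau+\frac12)/2$ of the points in the level-$m$ cell of $x$, return it.
> 5. **Else** return ?.
>
> Algorithm 1: Local vote with a close-pair veto

### 5.2. *Bounds on error and abstention.*

**THEOREM 5.1.** *Let $\eta\in\mathcal P$ and $n^{-\theta}\log^3n\le a\le1$. With probability at least $1-n^{-2}$, Algorithm 1 with pair probes satisfies:*

1. *$\mathcal R_a^1(g_n)\le a/2$ and $\mathcal R_e(g_n)=\tilde O(n^{-\theta})$;*
2. *if $\theta<1/2$, then $\mathcal R_e(g_n)=\tilde O(\max\{T_n(a),F_n\})$.*

**THEOREM 5.2 (Unknown marginal).** *With quadruple probes, Theorem 5.1 holds with $F_n$ replaced by $F_n'=n^{-\theta-\alpha(1-2\theta)}$. If $\theta<1/2$ and $\alpha\ge\theta/(1+2\theta)$, then $F_n'\le T_n(1)$, so this rule attains the frontier.*

**5.2.0.1. Type 2 abstention.** Algorithm 1 can be attached to any selective classifier $g$, including those of [17], by answering only when the two give the same label. The combination has error at most $\mathcal R_e(g_n)$ and type 2 rate at most $\mathcal R_a^2(g)$. Its type 1 rate is at most $\mathcal R_a^1(g)+\mathcal R_e(g)+\mathcal R_a^1(g_n)+\mathcal R_e(g_n)$.

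**5.2.0.2. What is not settled.** We have not determined the logarithmic factors, or the $n^{o(1)}$ factor in the floor. The lower bound for the floor uses blurred jumps ($w>0$). For $\alpha<\theta/(1+2\theta)$, we do not know whether the whole frontier can be reached without knowing $\mu$.

## List of Appendices.

- Appendix A constructs the hard distributions and proves Theorem 4.1.
- Appendix B proves Theorem 4.2.
- Appendix C proves Theorem 4.3.
- Appendix D proves Theorems 5.1 and 5.2.

## APPENDIX A: THE POWER LAW

### A.1. A family of distributions.

In Appendices A and B, the learner receives a Poisson$(2n)$ number of points. Given $\eta$, the data in disjoint cells are then independent. A rule for $n$ points can be simulated at an exponentially small cost in each risk, so it suffices to prove the bounds in this model. Fix a rule whose worst-case expected risks $\mathcal R_e$ and $\mathcal R_a^1$ are at most $\varepsilon$ and $a$.

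We use two labels, 0 and 1, and put $q=(1+\tau)/2$. Fix a level $v$. For $A\in\mathcal D_v$, define
$$\phi_A(x)=\min\{1,(2-12\rho(x,x_A)/r_v)_+\}.$$
This function vanishes outside $A$ and equals 1 on $B(x_A,r_v/12)$. Let $U$ be the union of these balls. By regularity, there is $c_1>0$ such that $\mu(U\cap Q)\ge c_1\mu(Q)$ for each cell $Q$ of level at most $v$. Set $a_0=c_1(1-4^{-\kappa})/4$. We consider
$$\eta_1=q+\sum_{A\in\mathcal D_v}\xi_A\phi_A,\qquad \xi_A\in[-q,1-q].$$
Each such $\eta$ satisfies the second condition of (1) with $w=r_v/36$.

Let $h=c\,p_v^\alpha=c\,r_v^s$, and call $A$ an *island* if $|\xi_A|>h$. The sum over the other cells changes by at most $2h\min\{1,12\rho(x,x')/r_v\}$ between $x$ and $x'$. For a small constant $c$, therefore, $\eta$ is smooth and $\eta_1\ge\tau$ off the islands. By regularity, if a union $O$ of level-$j$ cells covers the islands, then
$$\mu(\partial_r)\lesssim\mu(O)\qquad\text{for all }r\le r_j.\tag{2}$$

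Relative to $\xi_A=0$, the data in $A$ under $\xi_A=\xi$ have likelihood ratio
$$\prod_{i:X_i\in A}\Big(1+\xi\,\phi_A(X_i)\frac{Y_i-q}{q(1-q)}\Big)=:\sum_{j\ge0}\xi^j\Psi_j .\tag{3}$$
Under $\xi_A=0$, the product of the ratios for $\xi$ and $\xi'$ has mean $\exp(\lambda_A\xi\xi')$, where $\lambda_A=2n\int\phi_A^2\,d\mu/(q(1-q))\lesssim np_v$. Hence the $\Psi_j$ are orthogonal, with $\Psi_0=1$ and $\mathbb E\Psi_j^2=\lambda_A^j/j!$.

### A.2. Proof of Theorem 4.1.

Put $\sigma=4^{-\kappa}$, so that $\sigma^j=p_j^\theta$. Declare each cell of levels $1,\dots,v$ *open* independently with probability $\sigma$. The root is open. A cell is *active* if it and all its ancestors are open. For active $A\in\mathcal D_v$, independently take $\xi_A=-q$ with probability $1-q$, and $\xi_A=1-q$ otherwise. Thus $\mathbb E\xi_A=0$. For inactive $A$, take $\xi_A=0$.

Define $\delta_j=np_v(p_j/p_v)^{1/2-\theta}$. We will choose levels $1\le u\le v$ so that
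$$\sum_{j=u}^v\delta_j\le c_2,\tag{4}$$
where $c_2$ is a sufficiently small constant.

For $x\in U$, let $Q_j$ be its level-$j$ cell. Let $\Pr_x^1$ denote probability conditional on $Q_v$ being active with $\xi_{Q_v}=-q$. Let $\Pr_x^0$ denote probability conditional on $Q_{u-1}$ being active and $Q_u$ inactive. These two events have probabilities $(1-q)p_v^\theta$ and $(1-\sigma)p_{u-1}^\theta$.

**LEMMA A.1.** *Under (4), the laws of the data under $\Pr_x^1$ and $\Pr_x^0$ are within $1/4$ in total variation.*

PROOF. For a cell $Q$, let $P_Q$ be the law of the data in $Q$ given that $Q$ is active, and $R_Q$ the law given that it is not. Put $\chi_Q=\chi^2(P_Q,R_Q)$. For $A\in\mathcal D_v$, (3) and $\mathbb E\xi_A=0$ give $\chi_A\lesssim(np_v)^2$. At coarser levels, independence gives
$$1+\chi_Q=\prod_{Q'\text{ child of }Q}(1+\sigma^2\chi_{Q'}).$$
Let $b_j=\max_{Q\in\mathcal D_j}\chi_Q/\mu(Q)$. Since $e^t-1\le te^t$, we have
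$$b_j\le\sigma^2b_{j+1}\exp(C\sigma^2b_{j+1}p_j).$$
Also $\sigma^{2(v-j)}b_vp_j\lesssim\delta_j^2$. Downward induction using (4) now gives, for $j\ge u$,
$$b_j\le\sigma^{2(v-j)}b_v\exp\Big(C'\sum_{i=j}^v\delta_i^2\Big)\le2\sigma^{2(v-j)}b_v .$$
Thus $\mathrm{TV}(P_Q,R_Q)\lesssim\delta_j$ for $Q\in\mathcal D_j$.

Under both conditional laws, the data are independent across the pieces $\mathcal X\setminus Q_u$, $Q_j\setminus Q_{j+1}$ for $u\le j<v$, and $Q_v$. On the first piece the two laws agree. On $Q_j\setminus Q_{j+1}$ they are marginals of $P_{Q_j}$ and $R_{Q_j}$. The piece $Q_v$ is empty except with probability $O(np_v)=O(\delta_v)$. Summing the distances and using (4) proves the lemma. □

**LEMMA A.2.** *If $M_0$ is large enough, then $\eta\in\mathcal P$ with probability at least $7/8$ under each of $\Pr_x^1$ and $\Pr_x^0$.*

PROOF. Each conditional law is obtained by overriding the states of some of the cells $Q_j$. Using the states before this change, let $O_{j,l}$ be the union of the level-$l$ descendants of $Q_j$ whose path below $Q_j$ is open, with $O_{j,j}=Q_j$. After the change, the active cells of level $l$ lie in $\bigcup_{j\le l}O_{j,l}$.

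The sequence $\sigma^{j-l}\mu(O_{j,l})$, for $l\ge j$, is a nonnegative martingale with mean $O(p_j)$. By Doob's inequality, it ever exceeds $t\,p_j^{(1+\theta)/2}$ with probability $O(p_j^{(1-\theta)/2}/t)$. For a large constant $t$, these probabilities sum over $j$ to at most $1/8$. Outside that event, the active mass at every level $l$ is at most
$$t\,p_l^\theta\sum_jp_j^{(1-\theta)/2}\lesssim r_l^\kappa .$$
Given $w<r\le1$, apply (2) at the largest level $l\le v$ with $r_l\ge r$. This gives $\mu(\partial_r)\lesssim r^\kappa$. □

Together, the lemmas show that for every $x\in U$,
$$\Pr\nolimits_x^1[\eta\in\mathcal P,\ g_n(x)=1]+\Pr\nolimits_x^0[\eta\in\mathcal P,\ g_n(x)\ne1]\ge\tfrac12 .$$
In the first event $\eta_1(x)=0$, so the rule errs. In the second $\eta_1(x)=q>\tau$, so it errs or makes a type 1 abstention. Removing the conditioning and integrating over $U$ gives
$$\frac{\varepsilon}{(1-q)p_v^\theta}+\frac{\varepsilon+a}{(1-\sigma)p_{u-1}^\theta}\ge\frac{c_1}2 .$$
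Hence $a\le a_0p_{u-1}^\theta$ implies $\varepsilon\gtrsim p_v^\theta$.

If $\theta<1/2$, take the largest $u$ with $a\le a_0p_{u-1}^\theta$, so that $p_u\asymp a^{1/\theta}$. The sum in (4) is of order $np_v^{1/2+\theta}p_u^{1/2-\theta}$. So (4) holds when $p_v$ is a small constant multiple of $T_n(a)^{1/\theta}$. Also $v\ge u$, because $T_n(a)\le a$.

If $\theta\ge1/2$, take $u=1$ and let $p_v$ be a small constant multiple of $1/(n\log n)$. Then (4) holds because each $\delta_j\le np_v$.

On the cube with $\kappa\le1$, use $\phi_A=\mathbf 1_A$ and $w=0$ instead. The only additional check concerns $r<r_v$. There $\partial_r$ lies within distance $r$ of the faces of active cubes, so $\mu(\partial_r)\lesssim(r/r_v)r_v^\kappa\le r^\kappa$. □

## APPENDIX B: THE FLOOR

We keep the setting of Appendix A.1. Here $\Delta=1+2\alpha-\alpha/\theta>1/2$. Fix $\zeta\in(0,1)$ and an integer $K\ge2$; constants may now depend on both. Choose $v=Kl$ with $p_v\asymp n^{-(1+\zeta)/\Delta}$, and put
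$$N=1/p_l,\qquad\sigma=N^{-\theta},\qquad\omega=\frac1{2\theta}>1,\qquad\delta=\sqrt{np_v}\,h^{1-\omega}\asymp n^{-\zeta/2}.$$
The key relation is $\sqrt N=\sigma^{-\omega}$. Fix an integer $J>10/\zeta$. Since $N^K=1/p_v\lesssim n^4$, we have $N^K\delta^J=o(1)$.

The cells of level $il$ form *stage* $i$, for $1\le i\le K$. In this appendix, the *children* of a cell are its $O(N)$ subcells at the next stage.

A prior on the coefficients $\xi_A$ inside a cell is *quiet* if it produces no islands. The resulting law of the data in that cell is a *quiet law*. Mixtures of quiet laws are quiet, and so are products of quiet laws over children.

For a signed measure $D\ll R$, put $\|D\|_R=\|dD/dR\|_{L^2(R)}$. This bounds the total variation norm of $D$. At stage $i$, the symbol $\approx$ means equality up to $O(N^{K-i}\delta^J)$ in total variation. For a multi-index $\beta$, write $t^\beta=\prod_\iota t_\iota^{\beta_\iota}$ and $|\beta|=\sum_\iota\beta_\iota$.

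### B.1. Matching moments across scales.

**LEMMA B.1.** *Let $I_0$ be finite and $I=\{\beta\in\mathbb N^{I_0}:1\le|\beta|\le J\}$. There are $c\in(0,1]$ and finitely supported probability measures $\nu_b$ on $[-1,1]^{I_0}$, indexed by $b\in[-1,1]^I$, such that $\nu_0(\{0\})\ge1/2$ and*
$$\int t^\beta d\nu_b=\int t^\beta d\nu_0+c\,b_\beta\qquad(\beta\in I).$$

PROOF. Let $\nu_0$ be the average of the point mass at 0 and the uniform measure on the grid $\{-1,-1+1/J,\dots,1\}^{I_0}$. The monomials of degree at most $J$ are linearly independent on this grid. Let $(f_\beta)$ be the dual basis of their span in $L^2(\nu_0)$. Take $d\nu_b=(1+c\sum_{\beta\in I}b_\beta f_\beta)\,d\nu_0$, with $c$ small enough to keep the density nonnegative. □

**LEMMA B.2.** *One can assign an "active prior" to each cell of each stage as follows. At stage $K$ it sets $\xi_A=-q$. At earlier stages, each child independently receives its active prior with probability $\sigma$, and otherwise a quiet prior from (a) below.*

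*For each stage there are a set $I$ of size $O(1)$ and numbers $z_\iota$ and $V_\iota\ge\max\{1,|z_\iota|\}$, for $\iota\in I$. Each cell of the stage has a quiet law $R$ and signed measures $D_\iota$ of total mass zero such that:*

*(a) for every $b\in[-1,1]^I$, some quiet law is $\approx R+\sum_\iota b_\iota D_\iota$;*

*(b) the data law $P$ under the active prior satisfies $P\approx R+\sum_\iota z_\iota D_\iota$;*

*(c) $\|D_\iota\|_R\lesssim\delta V_\iota^{-\omega}$.*

Informally, $V_\iota$ bounds the factor by which the islands exceed what quiet priors can imitate in direction $D_\iota$. Passing to the parent multiplies this factor by $\sigma$ and the norm by $\sqrt N$, which preserves (c). A direction is cancelled once its factor drops below $1/2$.

PROOF. We go from stage $K$ to stage 1. At each stage, we first construct for each cell a family of signed measures
$$\Phi(t)=\sum_{\beta\in\mathbb N^{I_0}}t^\beta\Phi_\beta .$$
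Here $|I_0|=O(1)$, $\Phi_0$ is a quiet law, and the other $\Phi_\beta$ have total mass zero. We also construct vectors $y,\bar y$, common to the stage, with $\bar y_\iota\ge\max\{1,|y_\iota|\}$. These will satisfy:

- (i) for every $t\in[-1,1]^{I_0}$, some quiet law is $\approx\Phi(t)$;
- (ii) $P\approx\Phi(y)$;
- (iii) $\|\Phi_\beta\|_{\Phi_0}\le(C\delta)^{|\beta|}(\bar y^\beta)^{-\omega}$.

*Step 1: (i)–(iii) at stage $K$.* Take $|I_0|=1$, and let $\Phi(t)$ be the data law for $\xi_A=ht$. Put $y=-q/h$ and $\bar y=1/h$. Then (i) and (ii) are exact. By (3),
$$\|\Phi_j\|_{\Phi_0}\le(Ch\sqrt{np_v})^j=(C\delta)^jh^{\omega j},$$
which is (iii).

*Step 2: (i)–(iii) imply (a)–(c) at the same stage.* Suppose $|t_\iota|\le\bar y_\iota$ for all $\iota$. By (iii) and $\omega>1$, the terms of $\Phi(t)$ with $|\beta|>J$ have total norm $O(\delta^J)$, so we may discard them.

Take $I$, $c$ and $\nu_b$ from Lemma B.1. Let $R$ be the $\nu_0$-mixture of the quiet laws in (i), using $\Phi_0$ itself at $t=0$. For $\beta\in I$, put
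$$D_\beta=c\,\Phi_\beta,\qquad z_\beta=\frac1c\Big(y^\beta-\int t^\beta d\nu_0\Big),\qquad V_\beta=\frac{2\bar y^\beta}{c}.$$
Mixing with $\nu_b$ in place of $\nu_0$ gives (a), and (ii) gives (b). Since $R\ge\Phi_0/2$, we have $\|\Phi_\beta\|_R\le\sqrt2\,\|\Phi_\beta\|_{\Phi_0}$. So (iii) gives (c).

*Step 3: (a)–(c) for the children imply (i)–(iii) for the parent.* Using the index set and numbers of the children, let
$$I_0=\{\iota\in I:2\sigma V_\iota\ge1\},\qquad y_\iota=\sigma z_\iota,\qquad\bar y_\iota=2\sigma V_\iota .$$
Give an inactive child the quiet prior from (a) with
$$b_\iota=0\quad(\iota\in I_0),\qquad b_\iota=-\frac{\sigma z_\iota}{1-\sigma}\quad(\iota\notin I_0).$$
This is allowed because $\sigma\le1/2$, so that $|b_\iota|\le2\sigma V_\iota<1$ outside $I_0$. After averaging over whether a child $A$ is active, the directions outside $I_0$ cancel. Its data law is therefore $\approx R^A+\sum_{\iota\in I_0}y_\iota D_\iota^A$. Define
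$$\Phi(t)=\bigotimes_{A\text{ child}}\Big(R^A+\sum_{\iota\in I_0}t_\iota D^A_\iota\Big).$$
Taking a product over $O(N)$ children multiplies the approximation error by $O(N)$. This gives (i) and (ii).

To prove (iii), expand $\Phi_\beta$ according to the set of $|\beta|$ children that contribute a factor $D_\iota^A$. There are at most $(CN)^{|\beta|}$ such sets, and each contributes at most $|I_0|^{|\beta|}$ terms. Different sets give orthogonal contributions in $L^2(\Phi_0)$, because each $D^A_\iota$ has total mass zero. Hence
$$\|\Phi_\beta\|_{\Phi_0}\le\prod_{\iota\in I_0}\big(C'\sqrt N\,\delta V_\iota^{-\omega}\big)^{\beta_\iota}.$$
Since $\sqrt N\,V_\iota^{-\omega}=(\sigma V_\iota)^{-\omega}=2^\omega\bar y_\iota^{-\omega}$, this is (iii).

There are only $K$ stages, so all index sets and constants are bounded independently of $n$. □

### B.2. Proof of Theorem 4.2.

By (b) and (c), in every cell the law $P$ is within $o(1)$ of $R$ in total variation. By (c), so is every quiet law in (a).

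Let the *null prior* assign to each stage-1 cell, independently, the quiet prior with data law $R$. Write $\Pr^0$ for the resulting probability. This prior is supported on $\mathcal P$, and $\eta_1\ge\tau$ everywhere. So some stage-1 cell $Q$ satisfies
$$\int_Q\Pr\nolimits^0[g_n(x)\ne1]\,d\mu\le(a+\varepsilon)\mu(Q).$$
We have $a\le c_1/4$, and we may assume $\varepsilon\le c_1/4$. Then
$$\int_{U\cap Q}\Pr\nolimits^0[g_n(x)=1]\,d\mu\ge c_1\mu(Q)/2.\tag{5}$$

Now replace the prior in $Q$ by its active prior. For $x\in U\cap Q$, let $\Pr^1_x$ denote probability conditional on the cell containing $x$ being active at every stage. This event has probability $\sigma^{K-1}$ and forces $\eta_1(x)=0$. We need two facts, both uniform in $x$.

First, the data law under $\Pr_x^1$ is within $o(1)$ of the null law. At stage $K$, the conditional law in the cell of $x$ is $P$. At each earlier stage, it is a product over children that differs from $P$ only in the child containing $x$. By induction, both versions of that factor are within $o(1)$ of the child's law $R$. So the conditional law in $Q$ is within $o(1)$ of $P$, and hence of $R$.

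Second, $\Pr^1_x[\eta\in\mathcal P]=1-o(1)$. The conditional expectation of the active mass at stage $i$ is
$$\lesssim\sum_{j=1}^iN^{-j}\sigma^{i-j}\lesssim N^{-1}\sigma^{i-1}=o(\sigma^{i+1}),$$
because $\theta<1/2$. By Markov's inequality and (2), with probability $1-o(1)$,
$$\mu(\partial_r)\le\sigma^{i+1}\le r^\kappa\qquad\text{whenever }r_{(i+1)l}<r\le r_{il},\ \ 1\le i\le K.$$
This covers $w<r\le r_l$. For $r_l<r\le1$, the set $\partial_r$ lies in $B(x_Q,3r)$, whose mass is at most $M_0r^\kappa$ for $M_0$ large enough.

Combining these facts with (5) gives
$$\varepsilon\ge\sigma^{K-1}\int_{U\cap Q}\Pr\nolimits^1_x[\eta\in\mathcal P,\ g_n(x)=1]\,d\mu\gtrsim\frac{\sigma^{K-1}}N\ge p_v^{\theta+1/K}.$$
The right side has order $n^{-(1+\zeta)(\theta+1/K)/\Delta}$. Since $\zeta$ and $1/K$ can be arbitrarily small, the theorem follows. □

## APPENDIX C: RADIAL RULES

Let $\varepsilon$ and $a$ be the worst-case expected risks of the rule, and again put $q=(1+\tau)/2$. Cut the cube along the first coordinate into $N=\lceil2(8n)^{1/d}\rceil$ slabs of width $r=1/N$.

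Let $P_0$ have $\eta_1\equiv q$. Let $P_i$ agree with $P_0$ outside slab $i$. Inside that slab, set $\eta_1=0$ on a layer $U_i$ of width $(1-q)r$ along one face, and $\eta_1=1$ on the rest. The jumps lie on three hyperplanes, so all these distributions belong to $\mathcal P$.

Fix $x\in U_i$. For $t\ge r$, the ball $B(x,t)$ is a box that spans the full width of slab $i$. Hence the average of $\eta_1$ over it is exactly $q$. The laws of $(\rho(x,X),Y)$ under $P_i$ and $P_0$ therefore agree on $\{\rho(x,X)>r\}$. A radial rule thus satisfies
$$P_i^n[g_n(x)=1]\ge P_0^n[g_n(x)=1]-n(2r)^d\ge P_0^n[g_n(x)=1]-\tfrac18 .$$

Under $P_i$, predicting 1 on $U_i$ is an error. The sets $U_i$ have total mass $1-q$. Integrating over $U_i$ and summing over $i$ gives
$$N\varepsilon\ge\tfrac78(1-q)-a-\varepsilon .$$
Since $a\le(1-q)/2$, we get $\varepsilon\gtrsim1/N$. □

## APPENDIX D: BOUNDS FOR THE ADAPTIVE RULE

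We prove Theorems 5.1 and 5.2 together. Since $\Pr[n'>n]$ is exponentially small, we may treat the sample as Poisson. Note that $p_m\asymp n^{-1}\log^2n$ and $p_{\bar m}\asymp n^{-2}$. Put $\gamma=(\tau-\frac12)/8$, so the voting threshold is $\frac12+4\gamma$.

### D.1. Deviation bounds.

Fix a probe $(v,v')$ and a cell $G\in\mathcal D_v$. Given that $G$ has enough points, a direct computation gives
$$\mathbb E\,W_G=\sum_{A\in\mathcal D_{v'},\,A\subset G}\Big(\frac{\mu(A)}{\mu(G)}\Big)^{j}\,\|\eta(A)-\eta(G)\|^2,$$
with $j=1$ for a pair probe and $j=2$ for a quadruple probe.

Let $\pi=\min\{1,(np_v)^2\}$ for a pair probe, and $\pi=p_{v'}/p_m$ for a quadruple probe. In both cases the $W_G$ are independent, bounded by a constant, and nonzero with probability $O(\pi)$. For $u\le v$, put $\Lambda=\pi p_u/p_v$. Then every $Q\in\mathcal D_u$ satisfies
$$\mathbb E S_Q\asymp\frac\Lambda{p_u}\int_Q\|\eta^{(v')}-\eta^{(v)}\|^2d\mu,\qquad\operatorname{Var}S_Q\lesssim\Lambda,\qquad\Lambda\gtrsim\frac{n^2p_up_{v'}}{\log^4n}.\tag{6}$$

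With probability at least $1-n^{-3}$, the following hold simultaneously.

- Every score satisfies $|S_Q-\mathbb ES_Q|\lesssim\sqrt{\Lambda\log n}+\log n$.
- In every $G\in\mathcal D_m$, the vector of empirical label frequencies is within $\gamma$ of $\eta(G)$.

The first follows from Bernstein's inequality and a union bound over polynomially many scores. For the second, a Poisson tail bound shows that each $G$ has $k\gtrsim\log^2n$ points. The deviation has mean at most $k^{-1/2}$, whatever the number of labels. By McDiarmid's inequality, it exceeds $\gamma$ with probability at most $e^{-ck}$. We work on this event from now on.

### D.2. The vote.

Call a cell *rough* if $\eta$ is not smooth on it. Ancestors of rough cells are rough. On a cell of level $j\ge m$ that is not rough, $\eta$ varies by $O(p_j^\alpha)=o(\log^{-2}n)$.

Call a level $j$ *flat* if $3r_j\le\gamma w$. By (1), $\eta$ varies by at most $\gamma$ on each cell of a flat level. If $j$ is not flat, its rough cells lie in $\partial_r$ for $r=3r_j/\gamma>w$, so their total mass is $O(p_j^\theta)$. Thus, for $j\ge m$,
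$$\mu\{\|\eta-\eta^{(j)}\|>\gamma\}\lesssim p_j^\theta,\quad\text{and this set is empty if }j\text{ is flat}.\tag{7}$$

Let $Z=\{\|\eta-\eta^{(m)}\|\ge3\gamma\}$, and let $\mathcal V$ be the union of the marked cells. Any label other than $\ell(x)$ has probability at most $1/2$. So outside $Z$, the vote makes neither an error nor a type 1 abstention. Therefore
$$\mathcal R_e(g_n)\le\mu(Z\setminus\mathcal V),\qquad\mathcal R_a^1(g_n)\le\mu(Z)+\mu(\mathcal V).$$
By (7), $\mu(Z)\lesssim p_m^\theta$, which is $\tilde O(n^{-\theta})$ and $o(a)$. There are $O(\log^2n)$ rounds of marking, each of mass $O(a/\log^3n)$, so $\mu(\mathcal V)=o(a)$. This proves part 1 of both theorems.

### D.3. The veto.

Assume $\theta<1/2$ and put $\omega=1/(2\theta)$. For a probe $(v,v')$, define
$$Z_{v,v'}=\{\|\eta^{(v')}-\eta^{(v)}\|\ge\log^{-2}n\}.$$

**LEMMA D.1.** *If the rule uses the probe $(v,v')$ and $v$ is not flat, then for every $0<b\le a$,*
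$$\mu(Z_{v,v'}\setminus\mathcal V)=\tilde O\Big(b\,p_v^{2\alpha}+\frac{b^{1-\omega}}{n\sqrt{p_{v'}}}\Big).$$

PROOF. The set $Z_{v,v'}$ lies in the rough cells of level $v$. Let $u$ be the least level with $p_u^\theta\le b/\log^4n$. Then $p_u^{\theta-1/2}=\tilde O(b^{1-\omega})$.

If $u>v$, then $\mu(Z_{v,v'})\lesssim p_v^\theta\le p_u^{\theta-1/2}\sqrt{p_v}$. This suffices, because $p_vp_{v'}=\tilde O(n^{-2})$.

Suppose $u\le v$. Then $u$ is not flat, so it has $O(p_u^{\theta-1})$ rough cells. This probe marks $\gtrsim p_u^{\theta-1}\log n$ cells at level $u$, so one of the marked cells is not rough. By (6), that cell has expected score $O(\Lambda p_v^{2\alpha})$.

No unmarked cell $Q\in\mathcal D_u$ has a higher score than that cell. By (6) and the deviation bound,
$$\frac1{p_u}\int_Q\|\eta^{(v')}-\eta^{(v)}\|^2d\mu\lesssim p_v^{2\alpha}+\sqrt{\frac{\log n}\Lambda}+\frac{\log n}\Lambda .$$
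The left side is bounded by a constant, so the last term can be dropped. Only rough cells of level $u$ meet $Z_{v,v'}$. Summing over those that are unmarked and applying Markov's inequality gives
$$\mu(Z_{v,v'}\setminus\mathcal V)\lesssim(\log^4n)\,p_u^\theta\Big(p_v^{2\alpha}+\sqrt{\log n/\Lambda}\Big).$$
The lower bound on $\Lambda$ in (6) completes the proof. □

Let $\varepsilon$ be the claimed rate: $\max\{T_n(a),F_n\}$ for pair probes, or $\max\{T_n(a),F_n'\}$ for quadruple probes. In both cases $T_n(1)\le\varepsilon\le n^{-\theta}$.

If $m$ is flat, then $Z$ is empty and we are done. Otherwise, let $t$ be the least level that is flat or has $p_t^\theta\le\varepsilon$. Then $m<t\le\bar m$ and $p_t\gtrsim\varepsilon^{1/\theta}$. By (7), all of $Z$ except a set of mass $O(\varepsilon)$ satisfies
$$\|\eta^{(t)}-\eta^{(m)}\|\ge2\gamma.\tag{8}$$
Also, since $\varepsilon\ge T_n(a)$, every $v'\le t$ satisfies
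$$\frac{a^{1-\omega}}{n\sqrt{p_{v'}}}\lesssim\frac{a^{1-\omega}\varepsilon^{-\omega}}n\le\varepsilon.\tag{9}$$

*Pair probes.* Since $t=O(\log n)$, a point satisfying (8) lies in $Z_{v,v+1}$ for some $m\le v<t$. Put $\bar\alpha=\min\{\alpha,\theta/2\}$, so that $\Delta=1+2\bar\alpha-\bar\alpha/\theta$. Apply Lemma D.1 with $b=\min\{a,\varepsilon p_v^{-2\bar\alpha}\}$.

The first term of the lemma is at most $\varepsilon$. If $b=a$, the second is bounded by (9). Otherwise, since $\Delta>1/2$ and $p_v\gtrsim\varepsilon^{1/\theta}$, it is of order
$$\frac{\varepsilon^{1-\omega}p_v^{1/2-\Delta}}n\lesssim\frac{\varepsilon^{1-\Delta/\theta}}n\le\varepsilon,$$
where the last step uses $\varepsilon\ge F_n$. Summing over $v$ proves Theorem 5.1.

*Quadruple probes.* A point satisfying (8) lies in $Z_{m,t}$. Apply Lemma D.1 with $b=\min\{a,\varepsilon n^{2\alpha}\}$.

The first term of the lemma is $\tilde O(\varepsilon)$. If $b=a$, the second is bounded by (9). Otherwise it is
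$$\lesssim\varepsilon^{1-1/\theta}\,n^{2\alpha-\alpha/\theta-1}\le\varepsilon,$$
where the last step uses $\varepsilon\ge F_n'$. This proves Theorem 5.2. □
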